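\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sech}{sech}
\newcommand{\X}{\mathcal X}
\newcommand{\Hk}{\mathcal H_k}

\title{Exact High-Confidence Regret of Kernelized Bandits,\\ from Band-Limited to Polynomial Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Javidi used the decay of a kernel's Fourier transform to bound the regret of bandit optimization in its RKHS, with probability $1-\delta$ and up to polylogarithmic factors. We determine the smallest possible such bound up to a factor $1+o(1)$, whenever $L=\log(1/\delta)$ and $n/L$ tend to infinity, however slowly. Under a local polynomial approximation condition, every kernel whose effective dimension $D$ is unbounded and slowly varying has optimal bound $\sigma\sqrt{2nL\,D(L/n)}$. We show that this covers band-limited, square-exponential, rational-quadratic and stretched-exponential spectra. For the square-exponential kernel on $[0,1]^d$ the answer is $\sigma\sqrt{2nL/d!}\,(\Lambda/\log\Lambda)^{d/2}$ with $\Lambda=\log(n/L)$, and it can be attained without knowing the length-scale or the RKHS norm. The same global-local algorithm attains the exact constant for the Dirichlet kernel and for all spectra with a power-law tail.
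\end{abstract}

\section{Introduction}
A learner wishes to maximize an unknown function $f$ on a domain $\X\subset\mathbb R^d$. In round $i$ it picks a point $x_i$ and sees $y_i=f(x_i)+\xi_i$, where $\xi_i$ is noise. If $x^*$ maximizes $f$, the cumulative regret after $n$ rounds is
\[\mathcal R_n=\sum_{i=1}^n\bigl(f(x^*)-f(x_i)\bigr).\]
We take $f$ to lie in a ball of a reproducing kernel Hilbert space (RKHS). Most guarantees in this setting say that $\mathcal R_n\le R$ with probability at least $1-\delta$, for every $f$ in the ball. We study $Q_n(\delta)$, the infimum of the numbers $R$ for which some algorithm has such a guarantee.

The main theorem of Lee and Javidi \cite{LJ} bounds $Q_n(\delta)$ by analyzing LP-GP-UCB \cite{LSJ}, which combines global kernel regression with local polynomials. It gives $\tilde O(\sqrt n)$ for exponentially decaying or compactly supported spectra. For polynomial spectra it gives a power of $n$, which is optimal when the smoothness is low. Those authors ask for a sharper hybrid method. We give one whose guarantee cannot be improved by any constant factor. Local polynomial structure reduces the domain to a short list at negligible cost, and global kernel structure then finds the best point of the list at the optimal cost.

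Section~\ref{s:prelim} fixes notation, Section~\ref{s:related} reviews earlier work, and Section~\ref{s:overview} summarizes the results. Section~\ref{s:spectrum} computes effective dimensions, Section~\ref{s:global} gives lower bounds, and Section~\ref{s:local} gives the local geometric tool. Section~\ref{s:alg} presents the algorithm and the main theorems. Section~\ref{s:disc} lists what remains open. The propositions are proved in the appendices.

\subsection{Preliminaries}\label{s:prelim}
\begin{itemize}
\item $\X\subseteq[0,1]^d$ is compact, and $k$ is a continuous, non-constant, positive semidefinite kernel on $\X$. Its RKHS is $(\Hk,\|\cdot\|_k)$, and $\phi(x)=k(x,\cdot)$. For stationary kernels, $k(x,y)=(2\pi)^{-d}\int e^{i\omega\cdot(x-y)}\hat k(\omega)\,d\omega$.
\item A \emph{design} is a probability measure $p$ on $\X$. We write $p(g)=\int g\,dp$, $\bar\phi_p=p(\phi)$, $V_p=p(\phi\otimes\phi)$ and $\|g\|_\Sigma^2=\langle g,\Sigma g\rangle$.
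\item The maximal effective dimension and its centered version are
\[D(\mu)=\sup_p\tr V_p(V_p+\mu)^{-1},\qquad D^\circ(\mu)=\sup_p\int\|\phi-\bar\phi_p\|^2_{(V_p+\mu)^{-1}}\,dp .\]
Both are positive and nonincreasing, and $D(\mu/c)\le cD(\mu)$ for $c\ge1$. The last integral equals $\tr V_p(V_p+\mu)^{-1}-\|\bar\phi_p\|^2_{(V_p+\mu)^{-1}}$. Since $\bar\phi_p\otimes\bar\phi_p\preceq V_p$, we have $D-1\le D^\circ\le D$, and so $D^\circ\asymp D$ for small $\mu$. We call $D$ \emph{slowly varying} if $D(\mu/2)/D(\mu)\to1$ as $\mu\to0$.
\item $L=\log(1/\delta)$. Asymptotic statements about regret refer to the limit $\min\{L,n/L\}\to\infty$, with $\X$, $k$ and the constants $B,\sigma$ below fixed. The symbol $\sim$ means that the ratio tends to $1$. The constant $C$ may change from line to line, and $v_d$ is the volume of the unit ball of $\mathbb R^d$.
\end{itemize}

\subsection{Bandit Optimization}\label{s:related}
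GP-UCB \cite{Srinivas} has regret $\tilde O(\gamma_n\sqrt n)$, where $\gamma_n$ is the maximum information gain. Elimination methods improve this to $\tilde O(\sqrt{n\gamma_n})$ \cite{Valko,RIPS,BPE}, and local polynomial methods attain the optimal exponent on H\"older classes \cite{Liu}. Lower bounds for the Mat\'ern and square-exponential (SE) kernels were proved in \cite{Scarlett}. Their dependence on $\delta$ was studied in \cite{Cai}, and the SE bound was improved on the sphere in \cite{Iwazaki}.

The closest works are those of Janz, Akhavan and Tsybakov \cite{Janz} and of Ma and Scarlett \cite{MS}. The first finds the order of the effective dimension and of $\gamma_n$ for algebraic, stretched-exponential and super-exponential spectra. The second proves a general lower bound $\Omega(\sqrt{n\gamma_n/\log n})$ on the expected regret and revisits the six kernel families of \cite{LJ}. Its bounds match up to constants for the rougher kernels, including Mat\'ern with $\nu<2$. They differ by $\sqrt{\log n}$ for the others, including the SE and rational-quadratic (RQ) kernels. Neither paper identifies a leading constant.

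Minimax quantiles for interactive problems are studied in \cite{Bongole}. Exact constants are known for sup-norm estimation, through optimal recovery \cite{Donoho}, and for elimination algorithms that select a good arm among many independent ones \cite{Hassidim}.

Our algorithm borrows several devices. Its first stage uses maximum-variance sampling \cite{BPE} and an index with a bonus of order $1/N$, as in \cite{LeeOh}. Its second stage uses the Tsallis potential of \cite{AB}, the variance bonus of \cite{Auer,Bartlett}, and regularized importance-weighted estimates as in \cite{RIPS,Zhang,IwazakiAdv}.

\subsection{Overview of Results}\label{s:overview}
\begin{table}[ht]
\centering
\caption{Results on $[0,1]^d$. Here $\Lambda=\log(n/L)$ and $\rho=d/(\beta+d)$. The constants $c_b$ and $C_*$ are explicit (Proposition~\ref{p:dim} and Theorem~\ref{t:specific}). The middle column concerns expected regret.}
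\medskip
\begin{tabular}{lll}
\toprule
Kernel & Gap left in \cite{MS} & $Q_n(\delta)\sim$\\
\midrule
Square-exponential & $\sqrt{\log n}$ & $\sigma\sqrt{2nL/d!}\;(\Lambda/\log\Lambda)^{d/2}$\\
Band-limited & not tabulated & $\sigma\sqrt{2nL/d!}\;(\Lambda/(2\log\Lambda))^{d/2}$\\
Rational-quadratic & $\sqrt{\log n}$ & $\sigma\sqrt{2nL\,D(L/n)}$, where $D(L/n)\asymp\Lambda^d$\\
Rational-quadratic, $d=1$ & $\sqrt{\log n}$ & $\sigma\sqrt{2c_b\,nL\Lambda}$\\
Dirichlet of order $m$, $d=1$ & $\sqrt{\log n}$ & $2\sigma\sqrt{m\,nL}$\\
$\hat k(\omega)\sim A\|\omega\|^{-\beta-d}$ & constant or $\sqrt{\log n}$ & $C_*B^\rho(2\sigma^2L)^{(1-\rho)/2}n^{(1+\rho)/2}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{assumption}\label{a:main}
The objective satisfies $\|f\|_k\le B$. The noise is i.i.d.\ with $\mathbb Ee^{s\xi}\le e^{s^2\sigma^2/2}$ for all real $s$. Here $B,\sigma>0$.
\end{assumption}
In the definition of $Q_n(\delta)$, the guarantee must hold for all such $f$ and all such noise laws. The algorithm may be randomized and may depend on $n,\delta,k,B,\sigma$. Our lower bounds use Gaussian noise. The contributions are as follows.
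\begin{itemize}
\item We sharpen the orders in \cite{Janz} to asymptotic equivalents of $D$, except for exponential spectra with $d\ge2$, where we prove slow variation (Proposition~\ref{p:dim}).
\item We bound $Q_n(\delta)$ from below, for every kernel, by an optimal-recovery modulus (Proposition~\ref{p:lower}).
\item We give an algorithm that meets this bound for all regular kernels with unbounded, slowly varying $D$. They need not be stationary (Theorem~\ref{t:general}).
\item We obtain the exact constants in the table (Theorem~\ref{t:specific}). For the SE kernel, adapting to the hyperparameters costs nothing to first order (Corollary~\ref{c:adapt}).
\end{itemize}

\section{Main Results}
\subsection{Kernel Spectrum Analysis}\label{s:spectrum}
Our upper bound needs the local and global complexities of the kernel to be comparable. Let $\mathcal N(s)$ be the least value of $N(m+1)^d$ such that $\X$ is covered by $N$ sets, on each of which $\phi$ is within $s$ of an $\Hk$-valued polynomial of degree at most $m$. We call $k$ \emph{regular} if $\dim\Hk<\infty$, or if there are $C,\alpha>0$ with
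\begin{equation}\label{e:regular}
\mathcal N\bigl(u\sqrt{\mu D(\mu)}\bigr)\le Cu^{-\alpha}D(\mu)\qquad\text{for all small $\mu$ and all }u\in(0,1].
\end{equation}

We consider four regimes of stationary kernels on $\X=[0,1]^d$. In each, $\hat k$ is even, integrable and bounded away from zero on compact sets. Limits are as $\|\omega\|\to\infty$.
\begin{itemize}
\item[(S)] $\log\log(1/\hat k(\omega))/\log\|\omega\|\to r\in(1,\infty]$. As an exception to positivity, we also include under $r=\infty$ every compactly supported $\hat k$ that is bounded away from zero near the origin (a \emph{band-limited} kernel).
\item[(E)] $\log(1/\hat k(\omega))\sim b\|\omega\|$, with $b>0$.
\item[(G)] $\log(1/\hat k(\omega))\sim b\|\omega\|^r$, with $b>0$ and $0<r<1$.
\item[(P)] $\hat k(\omega)\sim A\|\omega\|^{-\tau}$, with $A>0$, $\tau=\beta+d$ and $\beta>0$. We put $\rho=d/\tau$.
\end{itemize}

The SE kernel is in (S) with $r=2$. The RQ kernel $(1+\|x\|^2/(2al^2))^{-a}$ has transform proportional to $\|\omega\|^{a-d/2}K_{a-d/2}(l\sqrt{2a}\|\omega\|)$ \cite{Wendland}, so it is in (E) with $b=l\sqrt{2a}$. Regime (P) contains the Mat\'ern kernel ($\beta=2\nu$) and the $\gamma$-exponential kernel ($\beta=\gamma<2$) \cite{BG}. For even $d$ it contains the piecewise-polynomial kernels of \cite{LJ}, with $\beta=2q+1$ and $q\ge1$ if $d=2$ \cite[Theorem~1]{Bevilacqua}.

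\begin{proposition}[Effective dimension from spectral decay]\label{p:dim}
In all four regimes $k$ is regular. As $\mu\to0$, with $\Lambda=\log(1/\mu)$,
\[
D(\mu)\sim\begin{cases}
\dfrac1{d!}\Bigl(\dfrac{\Lambda}{2(1-1/r)\log\Lambda}\Bigr)^d&\text{in (S)},\\[2.5ex]
\dfrac{v_d}{(2\pi)^d}(\Lambda/b)^{d/r}&\text{in (G)},\\[2.5ex]
\dfrac{v_d}{(2\pi)^d}\dfrac{\pi\rho}{\sin\pi\rho}(A/\mu)^\rho&\text{in (P)}.
\end{cases}\]
In (E), $D$ is slowly varying and $D(\mu)\asymp\Lambda^d$. If also $d=1$, then $D(\mu)\sim c_b\Lambda$ with
\[c_b=\frac{\mathbf K(\tanh\frac\pi{2b})}{\pi\,\mathbf K(\sech\frac\pi{2b})},\qquad \mathbf K(s)=\int_0^{\pi/2}\frac{dt}{\sqrt{1-s^2\sin^2t}} .\]
\end{proposition}
The proof is in Appendix~\ref{a:dim}. The regimes go back to Widom's study \cite{Widom} of eigenvalues under the uniform design. Here we must control all designs at once.

\subsection{Global Structure via Optimal Recovery}\label{s:global}
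The highest peak that can be hidden from the best design is
\[\Psi(s)=\inf_p\,\sup\bigl\{\max\nolimits_\X g:\ \|g\|_k\le B,\ p(g^2)\le s^2\bigr\}.\]

\begin{proposition}[Lower bounds]\label{p:lower}
Let $s_n=\sigma\sqrt{2L/n}$.
\begin{enumerate}
\item For every kernel, $Q_n(\delta)\ge(1-o(1))\,n\Psi(s_n)-ns_n$.
\item For every kernel and all $s,\eta>0$, $\Psi(s)^2\ge s^2D\bigl(s^2/(\eta B^2)\bigr)/(1+\eta)$.
\item In (P), as $s\to0$, $\Psi(s)^2\ge(1-o(1))\,s^2D(\mu)/(1-\rho)$, where $\mu=\rho s^2/((1-\rho)B^2)$.
\item If $\Hk$ has finite dimension $N$ and contains the constants, then $Q_n(\delta)\ge(1-o(1))\,ns_n\sqrt{N-1}$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{a:lower}. The test functions in part~2 have the form used in \cite{MS}. To retain the constant, we control the likelihood ratio itself and not only its mean logarithm.

\subsection{Local Structure via Polynomial Images}\label{s:local}
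A union bound over the domain would add a growing logarithm to $L$. The next result avoids this. It splits the domain into $O(D(\mu))$ cells, each of bounded complexity in the metric that governs the regression error.

\begin{proposition}[Partition into simple cells]\label{p:cells}
Let $k$ be regular. There are a constant $C$ and an integer $\alpha'$ such that the following holds for all small $\mu$. Let $T$ be an operator on $\Hk$ with $\|T\|^2\le1/(\mu D(\mu))$. Let $\mathcal A\subseteq\X$ be a finite set on which $\|T\phi\|_k\le1$, and let $u\in(0,1]$. Then $\mathcal A$ has a partition into at most $Cu^{-\alpha'}D(\mu)$ cells $E$ such that, for every $j\ge0$, each $T\phi(E)$ is covered by $2^{(\alpha'+1)j}$ balls of radius $2^{1-j}u$.
\end{proposition}
The proof is in Appendix~\ref{a:cells}. Covering numbers of polynomial images are studied in \cite{ZK} and applied to the SE kernel in \cite{PW}. We need a bound with no dependence on the ambient dimension, and we get it from the classical volume bounds for complex varieties.

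\subsection{Global-Local RKHS Optimization}\label{s:alg}
\subsubsection{Algorithm Overview}
The parameters are a tolerance $\eta\in(0,1)$, a constant $M\ge4$ and a regularization level $\mu\asymp L/n$. Put
\[B_0=B\max\nolimits_\X\|\phi\|_k,\qquad \bar D=\max\{D(L/n),1,2\sigma^2,4B_0^2\},\qquad \epsilon=\sqrt{\bar DL/n}.\]
Thus $|f|\le B_0$, and the target regret is of order $n\epsilon$. By uniform continuity of $\phi$, we can fix a finite set $\X_n\subseteq\X$ with $\max_{\X_n}f\ge f(x^*)-\eta\epsilon/2$ whenever $\|f\|_k\le B$.

\paragraph{Stage 1: building a list.}
We keep a family of disjoint cells, starting from the single cell $\X_n$. Let $J$ be the least integer with $2^JM\epsilon\ge B_0$. For $j=J,J-1,\dots,0$, set
\[\Delta=2^jM\epsilon,\qquad \ell=L+j,\qquad t=\lceil\bar D\ell/\Delta^2\rceil,\qquad w=\sigma^2\ell/(2\Delta).\]
Let $z=1$ if $j\ge1$ and $z=\eta/(2M)$ if $j=0$. Phase $j$ has three steps of $t$ queries each. Below, $N_E$ and $Y_E$ are the number and the sum of the observations made in cell $E$ so far \emph{in the current step}.
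\begin{itemize}
\item[(a)] \emph{Level.} Fix a point in each cell. Always query the point whose cell has the largest index $(Y_E+w)/N_E$, with $w/0=\infty$. Let $\theta$ be the mean of the $t$ observations minus $4\Delta$.
\item[(b)] \emph{Design.} A cell is \emph{open} while $Y_E+w\ge N_E\theta$. Put $H_i=L\,\mathrm{Id}+\sum_{s\le i}\phi(x_s)\otimes\phi(x_s)$, summing over the queries of this step. Choose $x_i$ to maximize $\|\phi(x)\|_{H_{i-1}^{-1}}$ over the open cells. Let $\mathcal A$ be the union of the cells that are open at the end.
\item[(c)] \emph{Refinement.} Query the points of (b) again, obtaining $y_i'$, and put $\hat f=H_t^{-1}\sum_iy_i'\phi(x_i)$. Partition $\mathcal A$ by Proposition~\ref{p:cells} at level $L/n$, without using the $y'_i$, with
\[T=\frac{\sqrt\ell}{6\Delta}H_t^{-1/2},\qquad u=z/C_1.\]
The constant $C_1\ge1$ is fixed in Appendix~\ref{a:stage1}. In each new cell $E$, keep only the points with $\hat f\ge\max_E\hat f-z\Delta/2$.
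\end{itemize}
After phase $0$, the list $S$ consists of one point from each cell. If every cell closes in some step (b), the algorithm plays arbitrarily from then on.

\paragraph{Stage 2: optimizing over the list.}
Let $K=O(\bar D)$ be the bound on $|S|$ given by Proposition~\ref{p:stage1}. Put
\[\zeta=\epsilon^{1/3},\qquad\kappa=\epsilon^{3/4},\qquad a=\sqrt{\frac{2\sigma^2L+n\mu B^2}{nD^\circ(\mu)}}.\]
First query each point of $S$ exactly $\lceil2\sigma^2(L+\log2K)/\zeta^2\rceil$ times. Let $y_0$ be the largest sample mean, and delete from $S$ the points whose sample mean is below $y_0-2\zeta$.

Number the remaining rounds $t=1,2,\dots$, and let $G_0=0\in\mathbb R^S$. In round $t$, let $p_t(x)=(\theta_t-G_{t-1}(x))^{-2}$, where $\theta_t>\max G_{t-1}$ makes $p_t$ a probability vector. Draw $x_t$ from $q_t=(1-\kappa)p_t+\kappa\,\mathrm{Unif}(S)$. For $x\in S$ define
\[\Sigma_t=V_{q_t}+\mu,\qquad h_{t,x}=\Sigma_t^{-1}\bigl(\phi(x)-\bar\phi_{p_t}\bigr)\in\Hk,\qquad v_t(x)=\|h_{t,x}\|^2_{\Sigma_t}=q_t(h_{t,x}^2)+\mu\|h_{t,x}\|_k^2.\]
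Update $G_t=G_{t-1}+n^{-1/2}U_t$, where
\begin{equation}\label{e:score}
U_t(x)=h_{t,x}(x_t)(y_t-y_0)+y_0\,q_t(h_{t,x})+\tfrac a2v_t(x).
\end{equation}
The first two terms estimate $f(x)-p_t(f)$. The two parts of $v_t(x)$ pay for the variance and the bias of this estimate. Their average under $p_t$ is essentially the centered effective dimension, and this is what produces the exact constant.

\subsubsection{Regret Analysis}
The next two propositions are proved in Appendix~\ref{a:regret}. Both suppose that $k$ is regular, that Assumption~\ref{a:main} holds, and that $\min\{L,n/L\}$ is large enough. They are uniform in $f$ and in the noise law.

\begin{proposition}[Stage 1]\label{p:stage1}
For each $\eta$ there are constants $M$ and $C_\eta$ with the following property. With probability at least $1-16e^{-L}$, Stage~1 ends within $3n/4$ queries, has regret at most $\eta n\epsilon$, and returns a list with $|S|\le K:=C_\eta\bar D$ and $\max_Sf\ge f(x^*)-\eta\epsilon$.
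\end{proposition}

\begin{proposition}[Stage 2]\label{p:stage2}
Given any list $S$ of at most $K$ points, with probability at least $1-5e^{-L}$ the regret of Stage~2 relative to $\max_Sf$ is at most
\[\sqrt{nD^\circ(\mu)\,(2\sigma^2L+n\mu B^2)}+o(n\epsilon).\]
\end{proposition}

\begin{theorem}[General kernels]\label{t:general}
Let $k$ be regular and let $\min\{L,n/L\}\to\infty$. For every fixed $c>0$,
\begin{equation}\label{e:upper}
Q_n(\delta)\le(1+o(1))\sqrt{(2\sigma^2+cB^2)\,nL\,D^\circ(cL/n)}.
\end{equation}
If $D$ is unbounded and slowly varying, then
\[Q_n(\delta)\sim\sigma\sqrt{2nL\,D(L/n)}.\]
\end{theorem}
\begin{proof}
Run the algorithm with $\mu=cL/n$, and with $L+\log21$ in place of $L$ elsewhere. With probability at least $1-\delta$ both propositions apply. The regret is then at most the right side of \eqref{e:upper} plus $2\eta n\epsilon$. That right side is of order $n\epsilon$ and $\eta$ is arbitrary, so \eqref{e:upper} follows.

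If $D$ is slowly varying, then $D(cL/n)\sim D(L/n)$ for each fixed $c$. Letting $c\to0$ after the limit gives the upper half of the equivalence. Parts 1 and 2 of Proposition~\ref{p:lower}, with $\eta\to0$ after the limit, give the lower half. The term $ns_n$ is negligible because $D$ is unbounded.
\end{proof}

\begin{theorem}[Exact regret for specific kernels]\label{t:specific}
Let $\min\{L,n/L\}\to\infty$ and $\Lambda=\log(n/L)$.
\begin{itemize}
\item In (S), $Q_n(\delta)\sim\sigma\sqrt{\dfrac{2nL}{d!}}\Bigl(\dfrac\Lambda{2(1-1/r)\log\Lambda}\Bigr)^{d/2}$.
\item In (E), $Q_n(\delta)\sim\sigma\sqrt{2nL\,D(L/n)}\asymp\sqrt{nL\Lambda^d}$. For $d=1$, $Q_n(\delta)\sim\sigma\sqrt{2c_b\,nL\Lambda}$.
\item In (G), $Q_n(\delta)\sim\sigma\sqrt{2nL\,v_d(2\pi)^{-d}}\;(\Lambda/b)^{d/(2r)}$.
\item If $\Hk$ has finite dimension $N$ and contains the constants, then $Q_n(\delta)\sim\sigma\sqrt{2(N-1)nL}$. This covers the Dirichlet kernel of order $m\ge1$ on $[0,1]$, for which $N=2m+1$.
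\item In (P), $Q_n(\delta)\sim C_*B^\rho(2\sigma^2L)^{(1-\rho)/2}n^{(1+\rho)/2}$, where
\[C_*^2=\frac{v_dA^\rho}{(2\pi)^d}\cdot\frac{\pi\rho}{\sin\pi\rho}\cdot\frac1{\rho^\rho(1-\rho)^{1-\rho}}.\]
\end{itemize}
\end{theorem}
\begin{proof}
The first three cases follow from Theorem~\ref{t:general} and Proposition~\ref{p:dim}.

In the fourth case, Cauchy--Schwarz gives $1=\langle\bar\phi_p,1\rangle^2\le\|\bar\phi_p\|^2_{(V_p+\mu)^{-1}}(1+\mu\|1\|_k^2)$. Hence $D^\circ(\mu)\le N-1+O(\mu)$. Use \eqref{e:upper} with $c\to0$, and part~4 of Proposition~\ref{p:lower}.

In (P), take $c=2\sigma^2\rho/((1-\rho)B^2)$. The bound \eqref{e:upper} becomes $(1+o(1))\,ns_n\sqrt{D(cL/n)/(1-\rho)}$. Parts 1 and 3 of Proposition~\ref{p:lower} match it, and Proposition~\ref{p:dim} evaluates it.
\end{proof}

\begin{remark}\label{r:compare}
If $\hat k\le\hat k'$, the ball of $k$ lies in the ball of $k'$. So for integrable $\hat k$, the one-sided hypotheses of \cite[Theorem~1]{LJ} give $O(\sqrt{nL\Lambda^d})$ under exponential decay. Under polynomial decay they give $O\bigl(n^{\frac{\beta+2d}{2\beta+2d}}L^{\frac{\beta}{2\beta+2d}}\bigr)$ for every $\beta>0$, and this order is exact if $\hat k\asymp(1+\|\omega\|)^{-\beta-d}$.

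The limit imposes no relation between $L$ and $n/L$. Therefore each formula in Theorem~\ref{t:specific} is correct within a factor $1\pm\eta$ for every sufficiently small \emph{fixed} $\delta$ and all large $n$.
\end{remark}

\begin{corollary}[Adaptation is free for the SE kernel]\label{c:adapt}
Let $\delta_n\to0$ with $\log(1/\delta_n)=o(n)$. There is a sequence of algorithms, depending only on $d$, $\sigma$ and $(\delta_n)$, with the following property. For every length-scale, every $B$ and all large $n$, its regret on the SE ball is at most $(1+o(1))Q_n(\delta_n)$ with probability at least $1-\delta_n$.
\end{corollary}
\begin{proof}
Let $\hat k'(\omega)=\exp(-\|\omega\|^2/\log(e+\|\omega\|))$. This kernel is in (S) with $r=2$, and every SE ball lies in some ball of $k'$. The formula for (S) does not depend on the radius and is the same for $k'$ as for every SE kernel. So for each integer radius $j$ there is $n_j$ such that, for $n\ge n_j$, some algorithm for that ball is within a factor $1+1/j$ of the formula. At horizon $n$, use the largest $j\le n$ with $n_j\le n$.
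\end{proof}

\section{Discussion}\label{s:disc}
For the rapidly decaying spectra treated here, the optimal guarantee is $\sigma\sqrt{2nLD}$, and the norm bound $B$ plays no role to first order. For power-law spectra, bias and variance are of the same order, and the guarantee is larger by the factor $(1-\rho)^{-1/2}$ at the optimal regularization. In both cases the constant comes from global kernel regression. Local approximation is what lets it hold when $\delta\to0$ arbitrarily slowly.

Several questions remain. We do not find the exact constant for a fixed $\delta$, and we make no claim about expected regret. For piecewise-polynomial kernels in odd dimension, $\|\omega\|^\tau\hat k(\omega)$ oscillates, and we obtain only the bounds of Remark~\ref{r:compare}. For the RQ kernel with $d\ge2$ the answer is exact in terms of $D$, but we have no closed form for $D$. Finally, the algorithm was designed for the analysis, and its lower-order terms may be large.

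\begin{thebibliography}{99}\small
\bibitem{AB} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
\bibitem{Auer} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput. 32, 2002.
\bibitem{Bartlett} P. Bartlett, V. Dani, T. Hayes, S. Kakade, A. Rakhlin and A. Tewari. High-probability regret bounds for bandit online linear optimization. COLT, 2008.
\bibitem{Bevilacqua} M. Bevilacqua, T. Faouzi, R. Furrer and E. Porcu. Estimation and prediction using generalized Wendland covariance functions under fixed domain asymptotics. Ann. Statist. 47, 2019.
\bibitem{BG} R. Blumenthal and R. Getoor. Some theorems on stable processes. Trans. AMS 95, 1960.
\bibitem{Bongole} R. Bongole, A. Zamani, T. Oechtering and M. Skoglund. Risk level dependent minimax quantile lower bounds for interactive statistical decision making. arXiv:2510.05808.
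\bibitem{Cai} X. Cai and J. Scarlett. On lower bounds for standard and robust Gaussian process bandit optimization. ICML, 2021.
\bibitem{RIPS} R. Camilleri, J. Katz-Samuels and K. Jamieson. High-dimensional experimental design and kernel bandits. ICML, 2021.
\bibitem{Chirka} E. Chirka. \emph{Complex Analytic Sets}. Kluwer, 1989.
\bibitem{Donoho} D. Donoho. Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. Probab. Theory Related Fields 99, 1994.
\bibitem{Hassidim} A. Hassidim, R. Kupfer and Y. Singer. An optimal elimination algorithm for learning a best arm. arXiv:2006.11647.
\bibitem{Iwazaki} S. Iwazaki. Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere. arXiv:2602.17940.
\bibitem{IwazakiAdv} S. Iwazaki. Nearly optimal algorithms for adversarial kernelized bandits. arXiv:2605.10299.
\bibitem{Janz} D. Janz, A. Akhavan and A. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450.
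\bibitem{LeeOh} H. Lee and M. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.
\bibitem{LJ} M. Lee and T. Javidi. Consequences of kernel regularity for bandit optimization. arXiv:2512.05957.
\bibitem{LSJ} M. Lee, S. Shekhar and T. Javidi. Multi-scale zero-order optimization of smooth functions in an RKHS. ISIT, 2022.
\bibitem{BPE} Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. AISTATS, 2022.
\bibitem{Liu} Y. Liu, Y. Wang and A. Singh. Smooth bandit optimization: generalization to H\"older space. AISTATS, 2021.
\bibitem{MS} C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
\bibitem{PW} Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358.
\bibitem{Scarlett} J. Scarlett, I. Bogunovic and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.
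\bibitem{Srinivas} N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML, 2010.
\bibitem{Valko} M. Valko, N. Korda, R. Munos, I. Flaounas and N. Cristianini. Finite-time analysis of kernelised contextual bandits. UAI, 2013.
\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge, 2018.
\bibitem{Wendland} H. Wendland. \emph{Scattered Data Approximation}. Cambridge, 2004.
\bibitem{Widom} H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations II. Arch. Rational Mech. Anal. 17, 1964.
\bibitem{ZK} Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.
\bibitem{Zhang} Y.-J. Zhang, H. Qiu, J. Scarlett and K. Jamieson. Near-optimal regret in adversarial kernel bandits. arXiv:2605.26585.
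\end{thebibliography}

\appendix
\section{Preliminaries}
We use three classical results.

\begin{fact}[Volume of algebraic sets; see {\cite[Chapter~3]{Chirka}}]\label{f:lelong}
Let $Y\subseteq\mathbb C^N$ be an irreducible algebraic set of dimension $j\ge1$. For $y\in Y$ and $s>0$, the $2j$-dimensional volume of $Y\cap\{\|\cdot-y\|<s\}$ lies between $\pi^js^{2j}/j!$ and $(\deg Y)\,\pi^js^{2j}/j!$.
\end{fact}

\begin{fact}[Dudley's bound {\cite[Theorem~8.1.6]{Vershynin}}]\label{f:dudley}
Let $Z$ be a process on a finite metric space with covering numbers $N(s)$. Suppose each increment $Z(x)-Z(x')$ is centered and subgaussian with parameter $\sigma\,\mathrm{dist}(x,x')$. With probability at least $1-2e^{-\ell}$,
\[\max Z-\min Z\le C\sigma\Bigl(\int_0^\infty\sqrt{\log N(s)}\,ds+\sqrt\ell\cdot\mathrm{diam}\Bigr).\]
\end{fact}

\begin{fact}[Widom \cite{Widom}, rescaled to the unit interval]\label{f:widom}
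If $d=1$ and $\hat k(\omega)=e^{-b|\omega|}$, the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $k$ on $L^2[0,1]$ satisfy $\log\lambda_j\sim-j/c_b$.
\end{fact}
Fact~\ref{f:widom} is used only for the closed form in regime (E) with $d=1$.

\section{Spectral Characterizations}\label{a:dim}
\subsection{General bounds}
For every Hilbert--Schmidt operator $T$,
\begin{equation}\label{e:hs}
D(\mu)\le\|T\|_{\rm HS}^2+\mu^{-1}\sup\nolimits_x\|\phi(x)-T\phi(x)\|^2 .
\end{equation}
Indeed, if $V_p$ has eigenpairs $(\lambda_i,e_i)$, the right side is at least
\[\sum_i\Bigl(\|Te_i\|^2+\frac{\lambda_i}\mu\|e_i-Te_i\|^2\Bigr)\ge\sum_i\frac{\lambda_i}{\lambda_i+\mu}.\]
Taking $T$ to be a projection recovers the bound of \cite[Theorem~1]{Janz}:
\begin{equation}\label{e:rank}
D(\mu)\le j+s^2/\mu\quad\text{if $\phi$ stays within $s$ of a $j$-dimensional subspace.}
\end{equation}
In particular, $D(\mu)\le\mathcal N(s)+s^2/\mu$.

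The map $F\mapsto\tr F(F+\mu)^{-1}$ is monotone and subadditive on positive operators. Also, $V_p$ has the same nonzero eigenvalues as the integral operator of $k$ on $L^2(p)$. Hence $D$ is monotone and subadditive both in the kernel and in the domain.

For stationary $k$ we identify $\phi(x)$ with $\omega\mapsto e^{i\omega\cdot x}$ in $L^2(\hat k\,d\omega/(2\pi)^d)$. The bounds \eqref{e:hs} and \eqref{e:rank} hold in this larger complex space as well. Polynomial approximants in it can be projected onto the closed real span of $\phi(\X)$ without increasing the error.

\paragraph{Polynomial approximation.} On a cube of side $h$, replace $e^{i\omega\cdot x}$ by its Taylor polynomial of degree $m$ in $x$ if $e\sqrt d\,h\|\omega\|\le m$, and by $0$ otherwise. The squared error is at most
\begin{equation}\label{e:taylor}
(2\pi)^{-d}\int\min\bigl\{1,\ e\sqrt d\,h\|\omega\|/m\bigr\}^{2m+2}\,\hat k(\omega)\,d\omega .
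\end{equation}

\paragraph{A lower bound.} Let $g_\mu$ have Fourier transform $\hat k/(\hat k+\mu)$, and put $I(\mu)=g_\mu(0)=(2\pi)^{-d}\int\hat k/(\hat k+\mu)$. A function $g$ on $\mathbb R^d$ restricts to $\X$ with $\|g\|_k^2\le(2\pi)^{-d}\int|\hat g|^2/\hat k$. So every translate of $g_\mu$ satisfies
\begin{equation}\label{e:bump}
\|g_\mu\|^2_{L^2(\mathbb R^d)}+\mu\|g_\mu(\cdot-x)\|_k^2\le I(\mu).
\end{equation}
Let $p$ be uniform on the cube. Since $\langle g_\mu(\cdot-x),\phi(x)\rangle=I(\mu)$, Cauchy--Schwarz and \eqref{e:bump} give $\|\phi(x)\|^2_{(V_p+\mu)^{-1}}\ge I(\mu)$. Integrating over $x$ gives $D(\mu)\ge I(\mu)$.

\subsection{Proof of Proposition~\ref{p:dim}}
Throughout, $\eta>0$ is small and is sent to zero after $\mu$.

\paragraph{Regime (S).} Fix $1<r'<r$ and use \eqref{e:taylor} with $h=1$, splitting the integral at $\|\omega\|=m^{1/r'}$. The outer part is $O(\exp(-m^{1+c}))$ for some $c>0$. So the squared error is at most
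\begin{equation}\label{e:factorial}
\exp\bigl(-(2(1-1/r')+o(1))\,m\log m\bigr).
\end{equation}
This is below $\mu$ when $m\sim(1+\eta)\Lambda/(2(1-1/r')\log\Lambda)$. Then \eqref{e:rank} gives $D(\mu)\le\binom{m+d}d+1$, and also $\mathcal N(\sqrt\mu)\le(m+1)^d$. Letting $r'\uparrow r$ gives the upper bound.

For the lower bound take $r'>r$, or $r'=\infty$ if $r=\infty$. Put $h=c\,m^{1/r'-1}$ with $c$ small. Consider the functions
\[g(x)=P(x)\prod_{i=1}^d\sinc^{m+1}(hx_i),\qquad\deg P\le m,\qquad \sinc u=\frac{\sin u}u.\]
Let $|P|$ be the sum of the absolute values of the coefficients of $P$. For $0\le j\le m$ we have $|u^j\sinc^{m+1}u|\le|\sinc u|$, so $\|g\|_{L^2(\mathbb R^d)}\le\pi^{d/2}h^{-m-d/2}|P|$. The transform of $g$ is supported in $\|\omega\|\le\sqrt d(m+1)h$, where $\hat k\ge C^{-m}$. Hence $\|g\|_k\le C^mh^{-m-d/2}|P|$.

On the cube each sinc factor is at least $\sin1$. Expanding $P$ in Legendre polynomials gives $|P|\le C^m\|P\|_{L^2(\X)}$. Hence $\|g\|_{L^2(\X)}\ge C^{-m}|P|$. By the min-max principle, the uniform design has $\binom{m+d}d$ eigenvalues of size at least $C^{-m}h^{2m+d}$, which has the form \eqref{e:factorial}. For $m\sim(1-\eta)\Lambda/(2(1-1/r')\log\Lambda)$, their ratio to $\mu$ tends to infinity. Thus $D(\mu)\ge(1-o(1))m^d/d!$. Let $r'\downarrow r$.

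\paragraph{Orders in (G) and (E).} Put $r=1$ in (E), and let $W=(\Lambda/b)^{1/r}$. On $\|\omega\|\le(1-\eta)W$ we have $\hat k/\mu\to\infty$ uniformly. Hence
\[D(\mu)\ge I(\mu)\ge(1-o(1))\,v_d(W/2\pi)^d.\]
The mass of $\hat k$ outside $\|\omega\|\le(1+\eta)W$ is $o(\mu)$. So \eqref{e:taylor} is $o(\mu)$ whenever $m\ge\Lambda$ and $m/h\ge2e^2\sqrt d\,W$. Since $\Lambda=O(W)$, this gives $\mathcal N(\sqrt\mu)=O(W^d)$ and $D(\mu)\asymp W^d$.

\paragraph{The constant in (G).} Fix $r<r'<1$. Take a Gevrey cutoff $\chi$ that equals $1$ on $\X$, is supported in $(-\eta,1+\eta)^d$, and has $|\hat\chi(\omega)|\le Ce^{-\|\omega\|^{r'}}$. For $x\in\X$, a Fourier series of period $1+2\eta$ gives
\[e^{i\omega\cdot x}=(1+2\eta)^{-d}\sum_{\omega'\in\frac{2\pi}{1+2\eta}\mathbb Z^d}\hat\chi(\omega'-\omega)\,e^{i\omega'\cdot x}.\]
For $\|\omega\|\le(1+\eta)W$, the terms with $\|\omega'\|>(1+2\eta)W$ contribute $o(\sqrt\mu)$ uniformly. So $\phi$ stays within $o(\sqrt\mu)$ of a subspace of dimension at most $(1+o(1))(1+2\eta)^{2d}v_d(W/2\pi)^d$. Apply \eqref{e:rank}.

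\paragraph{Slow variation in (E).} We trade a factor $2$ in $\mu$ for a slight dilation of the cube. Let $k_\eta(x,y)=k((1+\eta)x,(1+\eta)y)$. Its transform $(1+\eta)^{-d}\hat k(\omega/(1+\eta))$ exceeds $2\hat k(\omega)$ outside some ball. Let $k_0$ have transform $2\hat k$ on that ball and $0$ elsewhere. Then $k_\eta+k_0-2k$ is positive semidefinite, and $k_0$ is band-limited. By regime (S),
\[D(\mu/2)=D_{2k}(\mu)\le D_{k_\eta}(\mu)+o(\Lambda^d).\]
Now $D_{k_\eta}$ is the effective dimension of $k$ on $[0,1+\eta]^d$. This set is covered by $\X$ and $d$ slabs of thickness $\eta$.

Fix $\eta'>0$. On a slab, for $\|\omega\|\le2W$, approximate $e^{i\omega\cdot x}$ by a product of one-dimensional Taylor polynomials. Use degree $O(\Lambda)$ in the long directions and $\lceil\eta'\Lambda\rceil$ in the thin one. The error in the thin direction is at most $(2e\eta/(b\eta'))^{\eta'\Lambda}$, which is below $\mu$ if $\eta$ is small in terms of $\eta'$. By \eqref{e:rank}, each slab has effective dimension at most $C\eta'\Lambda^d$ for small $\mu$, with $C$ independent of $\eta'$. Subadditivity gives $D(\mu/2)\le D(\mu)+(Cd\eta'+o(1))\Lambda^d$. Since $D(\mu)\asymp\Lambda^d$ and $\eta'$ is arbitrary, $D$ is slowly varying.

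\paragraph{The constant in (E) for $d=1$.} First let $\hat k=e^{-b|\omega|}$. Fact~\ref{f:widom} gives $D(\mu)\ge(1-o(1))c_b\Lambda$. Let $\Pi$ project onto the top $j=\lceil(1+\eta)c_b\Lambda\rceil$ eigenvectors of the uniform design. Then
\[\int_0^1\|\phi-\Pi\phi\|^2=\sum_{i>j}\lambda_i\le\mu^{1+\eta/2}.\]
By \eqref{e:taylor}, $\phi-\Pi\phi$ is within $\mu$ of a polynomial $P$ of degree $m=O(\Lambda)$. The Legendre expansion gives $\sup\|P\|^2\le(m+1)^2\int_0^1\|P\|^2$. So $\sup\|\phi-\Pi\phi\|^2\le\mu$ for small $\mu$, and $D(\mu)\le j+1$.

A general $\hat k$ in (E) is at least $ce^{-(b+\eta)|\omega|}$, and at most $e^{-(b-\eta)|\omega|}$ plus a band-limited part. Monotonicity, subadditivity and the continuity of $b\mapsto c_b$ complete this case.

\paragraph{Regime (P).} Let $W=(A/\mu)^{1/\tau}$. The substitution $\omega=Wu$, dominated convergence and the beta integral give
\begin{equation}\label{e:beta}
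I(\mu)\sim\Bigl(\frac W{2\pi}\Bigr)^d\int\frac{du}{1+\|u\|^\tau}=v_d\Bigl(\frac W{2\pi}\Bigr)^d\frac{\pi\rho}{\sin\pi\rho},\qquad\|g_\mu\|^2_{L^2(\mathbb R^d)}\sim(1-\rho)I(\mu).
\end{equation}
It remains to show $D\le(1+o(1))I$. Take $\chi\in C_c^\infty$ equal to $1$ on $[-\eta,1+\eta]^d$, with $\|\chi\|_2^2\le(1+4\eta)^d$. Take a real $F\in C_c^\infty$ equal to $1$ near $0$. Define
\[(Tg)(\omega)=(2\pi)^{-d}\int\hat\chi(\omega'-\omega)F(\omega'/W)g(\omega')\,d\omega'.\]
The ratio $(2\pi)^{-d}\int|\hat\chi(\omega'-\omega)|^2\hat k(\omega)\,d\omega\big/\hat k(\omega')$ is locally bounded. Because $\hat\chi$ decays faster than any power, it tends to $\|\chi\|_2^2$ as $\omega'\to\infty$. Its integral against $(2\pi)^{-d}F(\omega'/W)^2$ equals $\|T\|_{\rm HS}^2$. Therefore
\[\|T\|_{\rm HS}^2\sim\|\chi\|_2^2\,(W/2\pi)^d\int F^2.\]

Let $\check F_W$ be the inverse transform of $F(\cdot/W)$. For $x\in\X$,
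\[T\phi(x)(\omega)=\int\chi(y)\check F_W(x-y)e^{i\omega\cdot y}\,dy=F(\omega/W)e^{i\omega\cdot x}+O(W^{-j})\]
for every $j$, uniformly in $x$ and $\omega$. Hence \eqref{e:hs} gives
\[\limsup_{\mu\to0}\frac{D(\mu)}{(W/2\pi)^d}\le(1+4\eta)^d\int\bigl(F(u)^2+\|u\|^{-\tau}(1-F(u))^2\bigr)\,du .\]
Choose $F=(1+\|u\|^\tau)^{-1}$, smoothly modified to equal $1$ on a small ball and $0$ outside a large ball. The last integral then approaches $\int(1+\|u\|^\tau)^{-1}du$, as required.

\paragraph{Regularity.} In (S), (E) and (G) we have shown that $\mathcal N(\sqrt\mu)\le CD(\mu)$ and $D(\mu)\to\infty$. So
\[\mathcal N(u\sqrt{\mu D(\mu)})\le CD(u^2\mu)\le Cu^{-2}D(\mu).\]
In (P), fix $m\ge1$ with $2m+2>\beta$. Then \eqref{e:taylor} is $O(h^\beta)$, so $\mathcal N(s)=O(s^{-2d/\beta})$. Since $\mu D(\mu)\asymp\mu^{\beta/\tau}$, this gives \eqref{e:regular} with $\alpha=2d/\beta$.\qed

\section{Global Lower Bounds}\label{a:lower}
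\subsection{Proof of Proposition~\ref{p:lower}}
Fix an algorithm, and let $\mathbb P_g$ be the law of the history when $f=g$ and the noise is $N(0,\sigma^2)$. Fix $\eta,c\in(0,1)$. We claim that for $L\ge L_0(\eta,c)$, every $g$ and every event $\mathcal E$,
\begin{equation}\label{e:change}
\mathbb P_0(\mathcal E)\ge c\ \text{ and }\ \sum_ig(x_i)^2\le2(1-\eta)\sigma^2L\text{ on }\mathcal E\quad\Longrightarrow\quad\mathbb P_g(\mathcal E)>\delta .
\end{equation}
Put $Z=\sigma^{-2}\sum g(x_i)y_i$ and $V=\sigma^{-2}\sum g(x_i)^2$, so that $d\mathbb P_g/d\mathbb P_0=e^{Z-V/2}$. We have $\mathbb E_0e^{-sZ-s^2V/2}=1$. Taking $s=\eta/4$ gives $\mathbb P_0(Z<-\eta L/2,\ V\le2L)\le e^{-\eta^2L/16}$. Therefore
\[\mathbb P_g(\mathcal E)\ge\bigl(c-e^{-\eta^2L/16}\bigr)e^{-(1-\eta/2)L}>e^{-L}\]
for large $L$, which proves \eqref{e:change}.

\emph{Part 1.} Let $\hat p$ be the empirical distribution of $x_1,\dots,x_n$, and let $p=\mathbb E_0\hat p$. Choose $g_0$ with $\|g_0\|_k\le B$, $p(g_0^2)\le s_n^2$ and $\max g_0\ge(1-\eta)\Psi(s_n)$. Put $g=(1-\eta)g_0$. By Markov's inequality, the event $\mathcal E=\{\hat p(g^2)\le(1-\eta)s_n^2\}$ has $\mathbb P_0(\mathcal E)\ge\eta$. On $\mathcal E$ the regret for $g$ is $n(\max g-\hat p(g))\ge(1-\eta)^2n\Psi(s_n)-ns_n$. Apply \eqref{e:change}.

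\emph{Part 2.} Let $p,q$ be designs, $\mu=s^2/B^2$ and $\Sigma=V_p+\eta V_q+\mu$. Let $x$ maximize $\|\phi(x)\|^2_{\Sigma^{-1}}$, and call the maximum $v$. Then
\[(1+\eta)v\ge\tr(V_p+\eta V_q)\Sigma^{-1}\ge\tr V_q(V_q+\mu/\eta)^{-1}.\]
The function $g=s\Sigma^{-1}\phi(x)/\sqrt v$ has $p(g^2)+\mu\|g\|_k^2\le s^2$, so it is admissible, and $g(x)=s\sqrt v$. Take the supremum over $q$.

\emph{Part 3.} Let $p$ be a design. Averaging over $x\in[0,1]^d$ shows that some translate $g=g_\mu(\cdot-x)$ has $p(g^2)\le\|g_\mu\|^2_{L^2(\mathbb R^d)}\sim(1-\rho)I(\mu)$. By \eqref{e:bump} and \eqref{e:beta}, $\mu\|g\|_k^2\le(\rho+o(1))I(\mu)$. For the stated $\mu$, multiplying $g$ by $(1-o(1))s/\sqrt{(1-\rho)I(\mu)}$ makes it satisfy both constraints. Finally, $g(x)=I(\mu)\sim D(\mu)$.

\emph{Part 4.} Let $\mathcal G=\{g\in\Hk:\max g=\|g\|_\infty=\sqrt{N-1}\}$. For each design $\hat p$ there is $g\in\mathcal G$ with $\hat p(g)=0$ and $\hat p(g^2)\le1$. If $V_{\hat p}$ is singular, take a multiple of a null vector. Otherwise take an $L^2(\hat p)$-orthonormal basis $e_1,\dots,e_{N-1}$ of the mean-zero functions and a point $x$ with $\sum e_i(x)^2\ge N-1$. A multiple of $\sum_ie_i(x)e_i$ then works.

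The compact set $\mathcal G$ has a finite $\eta$-net in the sup norm, of size $N_\eta$ say. So for some member $g_0$ of the net, the event
\[\mathcal E=\bigl\{\hat p(g_0^2)\le(1+\eta)^2,\ \ \max g_0-\hat p(g_0)\ge\sqrt{N-1}-2\eta\bigr\}\]
has $\mathbb P_0(\mathcal E)\ge1/N_\eta$. Apply \eqref{e:change} to $g=\frac{1-\eta}{1+\eta}s_ng_0$, whose RKHS norm tends to zero.\qed

\section{Local Geometry}\label{a:cells}
\subsection{Proof of Proposition~\ref{p:cells}}
\paragraph{Packing.} We first show that, for $s\in(0,1]$, a subset of $T\phi(\mathcal A)$ with mutual distances above $s$ has at most $Cs^{-\alpha'}D(\mu)$ points. If $\dim\Hk<\infty$, this is the usual volume bound in the unit ball.

Otherwise, by \eqref{e:regular}, cover $\X$ by $N$ sets, on each of which $T\phi$ is within $s/4$ of a polynomial $P$ of degree at most $m$, with $N(m+1)^d\le Cs^{-\alpha}D(\mu)$. Fix one of these sets. The values $y_i$ of $P$ at the separated points in this set have norm at most $5/4$ and mutual distances above $s/2$.

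The coefficients of $P$ span a finite-dimensional space. Complexify it, and let $Y$ be the Zariski closure of $P(\mathbb C^d)$. It is irreducible, of some dimension $j\le d$. If $j=0$, there is at most one $y_i$. If $j\ge1$, a generic affine subspace of codimension $j$ meets $Y$ in $\deg Y$ points, all in the image of $P$. Its preimage is defined by $j$ equations of degree at most $m$. By B\'ezout's inequality it has at most $m^j$ irreducible components, and each maps to a single point. Hence $\deg Y\le m^d$.

The balls of radius $s/4$ about the $y_i$ are disjoint and lie in the ball of radius $3$ about $y_1$. By Fact~\ref{f:lelong}, there are at most $m^d(12/s)^{2d}$ of them. Summing over the $N$ sets proves the claim, with $\alpha'=\lceil\alpha\rceil+2d$.

\paragraph{Partition.} Let $\mathcal T_j$ be a maximal subset of $T\phi(\mathcal A)$ with mutual distances above $2^{-j}u$. Then $|\mathcal T_j|\le N_02^{\alpha'j}$, where $N_0=Cu^{-\alpha'}D(\mu)$. Stop at a level where $\mathcal T_j=T\phi(\mathcal A)$, and call the points of that level leaves. Give each point of $\mathcal T_{j+1}$ a parent in $\mathcal T_j$ within distance $2^{-j}u$. The leaves that descend from a point of $\mathcal T_j$ form a \emph{$j$-block}, which lies in a ball of radius $2^{1-j}u$.

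List the leaves in depth-first order, so that every block is an interval. For each $j$, cut the list after every $2^{(\alpha'+1)j}$-th nonempty $j$-block. The number of cuts is at most $\sum_jN_02^{-j}=2N_0$. Each resulting interval meets at most $2^{(\alpha'+1)j}$ of the $j$-blocks. Blocks of the last level are single points, so the covering bound also holds for all larger $j$. The preimages of the intervals in $\mathcal A$ are the required cells.\qed

\section{Regret Analysis}\label{a:regret}
If \eqref{e:regular} holds, using it at one fixed $\mu$ gives $\mathcal N(s)=O(s^{-\alpha})$. Then \eqref{e:rank} gives $D(\mu)=O(\mu^{-\alpha/(\alpha+2)})$. In finite dimension $D$ is bounded. So for every regular kernel,
\begin{equation}\label{e:eps}
\epsilon\to0,\qquad\log\bar D+\log(n/L)=O(\log(1/\epsilon)).
\end{equation}

\subsection{Proof of Proposition~\ref{p:stage1}}\label{a:stage1}
Let $x^\circ$ maximize $f$ on $\X_n$, and put $f^\circ=f(x^\circ)$. Call a family of cells \emph{$\Delta$-good} if one of its cells, $E^\circ$, contains $x^\circ$ and has $f\ge f^\circ-\Delta$ throughout. Nothing is required of the other cells.

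In each phase $\Delta\le2B_0$, so $\ell\le\bar D\ell/\Delta^2\le t\le2\bar D\ell/\Delta^2$. Using $\ell\le(1+j)L$ and summing over the phases,
\begin{equation}\label{e:budget}
\sum t\le4n/M^2,\qquad\sum t\Delta\le8n\epsilon/M .
\end{equation}
We prove the following claim, with constants $C_0,C\ge1$ that do not depend on $M$ or $\eta$.

\medskip\noindent\emph{Claim.} Suppose a phase starts from a $2\Delta$-good family of at most $K_0=C_0\bar D$ cells. With conditional probability at least $1-10e^{-\ell}$, its regret relative to $f^\circ$ is at most $Ct\Delta$, and it ends with a $z\Delta$-good family of at most $C_0z^{-\alpha'}\bar D$ cells.
\medskip

The initial family satisfies the hypothesis because $|f|\le B_0$. The output of each phase with $j\ge1$ satisfies the hypothesis of the next. The failure probabilities sum to at most $16e^{-L}$. By \eqref{e:budget}, there are at most $3n/4$ queries, and their regret is at most $8Cn\epsilon/M+\eta n\epsilon/2$. This is at most $\eta n\epsilon$ for large $M$. The final family is $(\eta\epsilon/2)$-good. So the claim implies the proposition.

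\paragraph{Regret of a phase.} In each of steps (a) and (b), the following hold with probability at least $1-4e^{-\ell}$:
\[\sum_{i:\,x_i\in E^\circ}\xi_i\ge-N_{E^\circ}\Delta-w\ \text{ at all times},\qquad\Bigl|\sum_{i\le t}\xi_i\Bigr|\le t\Delta,\qquad\sum_{i\le t}\xi_i^2\le6\sigma^2t .\]
The first is Ville's inequality for the exponential supermartingale with parameter $2\Delta/\sigma^2$. The second uses $t\Delta^2\ge2\sigma^2\ell$. The third uses $\mathbb Ee^{\xi^2/(4\sigma^2)}\le\sqrt2$ and $t\ge\ell$. The first implies
\begin{equation}\label{e:goodcell}
Y_{E^\circ}+w\ge N_{E^\circ}(f^\circ-3\Delta)\quad\text{at all times.}
\end{equation}

Suppose that, for some $\theta'\le f^\circ$, a step queries a cell only when $Y_E+w\ge N_E\theta'$. Apply this at the last query of each cell. The earlier queries of that cell contribute at most $w$ to $\sum(\theta'-y_i)$. By Cauchy--Schwarz, the last queries together contribute at most $2B_0K_0+\sqrt{6\sigma^2tK_0}$. Since $\bar D\ell\le t\Delta^2$ and $\Delta\le2B_0$,
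\begin{equation}\label{e:shortfall}
\sum_{i\le t}(\theta'-f(x_i))\le K_0w+2B_0K_0+\sqrt{6\sigma^2tK_0}+t\Delta\le Ct\Delta .
\end{equation}

By \eqref{e:goodcell}, step (a) has this property with $\theta'=f^\circ-3\Delta$. Its regret is therefore at most $Ct\Delta$, and $f^\circ-C\Delta\le\theta\le f^\circ-3\Delta$. Step (b) has the property with $\theta'=\theta$, so its regret is at most $Ct\Delta$ too. By \eqref{e:goodcell}, $E^\circ$ never closes, so $x^\circ\in\mathcal A$. Step (c) repeats the queries of (b).

\paragraph{Widths after step (b).} Let $s_i$ be the maximum of $\|\phi\|^2_{H_i^{-1}}$ over the cells that are open after $i$ queries. Closed cells stay closed, so $s_i$ is nonincreasing. Also $s_0\le1$ for large $L$. For $2i\le t$, put $F=H_i^{-1/2}(H_{2i}-H_i)H_i^{-1/2}$. Then
\[\tr F\le is_i,\qquad\tr F(1+F)^{-1}=\tr(H_{2i}-H_i)H_{2i}^{-1}\le D(L/(2i))\le\bar D .\]
By the inequality $\log(1+\lambda)\le\lambda/\sqrt{1+\lambda}$ and Cauchy--Schwarz,
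\[\frac{is_{2i}}2\le\sum_{i'=i}^{2i-1}\log(1+s_{i'})=\log\det(1+F)\le\sqrt{is_i\bar D}.\]
By induction, $is_i\le16\bar D$ whenever $i\le t$ is a power of two. Hence $s_t\le32\bar D/t\le32\Delta^2/\ell$, and $\|T\phi\|_k\le1$ on $\mathcal A$. Moreover, $\|T\|\le\sqrt{1+j}/(6\cdot2^jM\epsilon)\le1/\epsilon$. So Proposition~\ref{p:cells} applies.

\paragraph{Refinement.} Condition on everything before step (c). This fixes the design, the new partition, and the new cell $E$ that contains $x^\circ$. With $\xi_i'$ denoting the noise in step (c),
\[\hat f(x)-f(x)=\frac{6\Delta}{\sqrt\ell}\Bigl(Z(x)-\langle T\phi(x),LH_t^{-1/2}f\rangle\Bigr),\qquad Z(x)=\sum_i\xi_i'\,\langle T\phi(x),H_t^{-1/2}\phi(x_i)\rangle .\]
We have $\|LH_t^{-1/2}f\|_k\le B\sqrt\ell$, and $T\phi(E)$ has diameter at most $4u$. The increments of $Z$ are subgaussian with parameter $\sigma\|T\phi(x)-T\phi(x')\|_k$. By Proposition~\ref{p:cells}, the entropy integral of $T\phi(E)$ is at most $Cu$.

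Fact~\ref{f:dudley} now shows that, with probability at least $1-2e^{-\ell}$, the oscillation of $\hat f-f$ on $E$ is at most $C_1u\Delta/2=z\Delta/2$. This defines $C_1\ge1$, which depends only on $B$, $\sigma$ and $\alpha'$. On this event $x^\circ$ is kept, and every kept point of $E$ has $f\ge f^\circ-z\Delta$. The number of cells is at most $C(C_1/z)^{\alpha'}\bar D$, with $C$ from Proposition~\ref{p:cells}. This defines $C_0$ and proves the claim.\qed

\subsection{Proof of Proposition~\ref{p:stage2}}
Let $x^\bullet$ maximize $f$ on $S$. Since $K=O(\bar D)$ and $D^\circ(\mu)\asymp\bar D$,
\[KL=O(n\epsilon^2),\qquad aK/\kappa=O(\epsilon^{1/4}),\qquad\sqrt{nK}=O(n\epsilon/\sqrt L)=o(n\epsilon).\]

\paragraph{Initial queries.} By \eqref{e:eps}, there are $O(n\epsilon^{4/3}\log(1/\epsilon))=o(n\epsilon)$ of them. With probability at least $1-e^{-L}$, every sample mean is within $\zeta$ of its expectation. Then $x^\bullet$ is kept, and $y_0-3\zeta\le f\le y_0+\zeta$ on the reduced list. Condition on such an outcome. Sums over $t$ below have at most $n$ terms.

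\paragraph{Deterministic bounds.} We have $\Sigma_t\succeq(1-\kappa)(V_{p_t}+\mu)$, and we may assume $\kappa\le1/2$. Since $\sum_xp_t(x)h_{t,x}=0$,
\begin{equation}\label{e:mean}
p_t(U_t)=\frac a2\,p_t(v_t)\le\frac{aD^\circ(\mu)}{2(1-\kappa)}.
\end{equation}
Also $\|\phi(x)\|^2_{\Sigma_t^{-1}}\le1/q_t(x)\le K/\kappa$, $\|\bar\phi_{p_t}\|^2_{\Sigma_t^{-1}}\le2$ and $\|\bar\phi_{q_t}\|^2_{\Sigma_t^{-1}}\le1$. Hence, for $x,x'\in S$ and $g\in\Hk$,
\begin{equation}\label{e:det}
v_t(x)\le\frac6{q_t(x)},\qquad|h_{t,x}(x')|\le\frac{3K}\kappa,\qquad\sum_xp_t(x)\langle h_{t,x},g\rangle^2\le\|\Sigma_t^{-1}g\|^2_{V_{p_t}}\le2\|g\|^2_{\Sigma_t^{-1}}.
\end{equation}

\paragraph{Optimism at $x^\bullet$.} Write $h_t=h_{t,x^\bullet}$, and put
\[\bar\sigma^2=\sigma^2+2(3\zeta+3aK/\kappa)^2=\sigma^2+o(1).\]
Define functions on $S$ by $\lambda_t=-ah_t/\bar\sigma^2$ and $Y_t=\lambda_t(f-y_0)+\sigma^2\lambda_t^2/2$. By \eqref{e:det}, $|Y_t|\le|\lambda_t|(3\zeta+3aK/\kappa)\le1$. Let $\mathbb E_t$ denote expectation given the history before round $t$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
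\[\mathbb E_te^{\lambda_t(x_t)(y_t-y_0)}\le q_t(e^{Y_t})\le\exp\Bigl(q_t(\lambda_t(f-y_0))+\tfrac{\bar\sigma^2}2q_t(\lambda_t^2)\Bigr).\]
Apply Markov's inequality to the resulting supermartingale. With probability at least $1-e^{-L}$,
\[\sum_tq_t(h_tf)\le\sum_t\Bigl(h_t(x_t)(y_t-y_0)+y_0\,q_t(h_t)+\tfrac a2q_t(h_t^2)\Bigr)+\frac{\bar\sigma^2L}a .\]
On the other hand,
\[f(x^\bullet)-p_t(f)=\langle\Sigma_th_t,f\rangle=q_t(h_tf)+\mu\langle h_t,f\rangle\le q_t(h_tf)+\frac a2\mu\|h_t\|_k^2+\frac{\mu B^2}{2a}.\]
Combining the two displays with \eqref{e:score} gives
\begin{equation}\label{e:optimism}
\sum_t\bigl(f(x^\bullet)-p_t(f)\bigr)\le\sum_tU_t(x^\bullet)+\frac{2\bar\sigma^2L+n\mu B^2}{2a}.
\end{equation}

\paragraph{The potential.} Let $\Phi(G)=\min_{\theta>\max G}\{\theta+\sum_x(\theta-G(x))^{-1}\}$. Then $\Phi(G)\ge\max G$ and $\Phi(0)\le2\sqrt K$. For $G_{t-1}$ the minimum is attained at $\theta_t$.

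Write $U_t(x)=h_{t,x}(x_t)(y_t-y_0)+b_t(x)$. By \eqref{e:det} with $g=\bar\phi_{q_t}$ and with $g=\phi(x_t)$,
\[p_t(b_t^2)\le C,\qquad\sum_xp_t(x)h_{t,x}(x_t)^2\le2K/\kappa .\]
With probability at least $1-e^{-L}$, all $t$ satisfy $|y_t-y_0|\le3\zeta+\sigma\sqrt{2(L+\log2n)}$. By \eqref{e:eps}, $L+\log2n=O(L\log(1/\epsilon))$. On this event, for all $t$ and $x$,
\[n^{-1}p_t(x)U_t(x)^2=O\bigl(n^{-1}+\epsilon^{5/4}\log(1/\epsilon)\bigr)\le1/4.\]
So $\theta_t$ is admissible in the minimum that defines $\Phi(G_t)$. Since $(1-y)^{-1}\le1+y+2y^2$ for $y\le1/2$,
\[\Phi(G_t)\le\Phi(G_{t-1})+n^{-1/2}p_t(U_t)+2n^{-1}\sum_xp_t(x)^{3/2}U_t(x)^2.\]
Put $Z_t=\sum_xp_t(x)^{3/2}h_{t,x}(x_t)^2$. Summing over $t$,
\begin{equation}\label{e:ftrl}
\sum_t\bigl(U_t(x^\bullet)-p_t(U_t)\bigr)\le2\sqrt{nK}+C\sqrt n+\frac4{\sqrt n}\sum_tZ_t(y_t-y_0)^2 .
\end{equation}

We have $0\le Z_t\le2K/\kappa$. By \eqref{e:det},
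\[\mathbb E_tZ_t\le\sum_xp_t(x)^{3/2}v_t(x)\le12\sum_x\sqrt{p_t(x)}\le12\sqrt K.\]
Subgaussianity and convexity give $\mathbb E_t[e^{s(y_t-y_0)^2}\mid x_t]\le1+Cs$ for $0\le s\le1/(8\sigma^2)$. With $s=\kappa/(16\sigma^2K)$ it follows that $\mathbb E_te^{sZ_t(y_t-y_0)^2}\le e^{12Cs\sqrt K}$. So with probability at least $1-e^{-L}$,
\[\sum_tZ_t(y_t-y_0)^2\le12Cn\sqrt K+16\sigma^2KL/\kappa=O(n\sqrt K).\]
The right side of \eqref{e:ftrl} is then $O(\sqrt{nK})=o(n\epsilon)$.

\paragraph{Conclusion.} The values of $f$ on the list lie in an interval of length $4\zeta$. By the Azuma--Hoeffding inequality, with probability at least $1-e^{-L}$,
\[\sum_t\bigl(p_t(f)-f(x_t)\bigr)\le4\zeta\kappa n+4\zeta\sqrt{nL}=o(n\epsilon).\]
Combine this with \eqref{e:mean}, \eqref{e:optimism} and \eqref{e:ftrl}. Outside five events, each of probability at most $e^{-L}$, the regret of Stage~2 relative to $f(x^\bullet)$ is at most
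\[\frac{anD^\circ(\mu)}{2(1-\kappa)}+\frac{2\bar\sigma^2L+n\mu B^2}{2a}+o(n\epsilon)=\sqrt{nD^\circ(\mu)\,(2\sigma^2L+n\mu B^2)}+o(n\epsilon).\]
This proves the proposition.\qed

\end{document}
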